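\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\z}{\vec{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ERegret}{\mathrm{E\mbox{-}Regret}}
\newcommand{\UC}{\mathrm{UC}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{No-Regret Caching via Mirror Descent: A Shorter Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit caching under adversarial batches of requests. Si Salem, Neglia, and
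Ioannidis bounded the regret of Online Mirror Descent (OMD) in terms of the
diversity of the batches. They also showed that $\mathcal O(\sqrt T)$ regret
survives rounding to whole files, with cache updates included in the cost. We give
shorter, self-contained proofs for the same algorithms, with the same or better
constants. One use of the arithmetic--geometric mean inequality produces the
diversity dependence of all the $q$-norm and neg-entropy bounds, and one integral
compares them. The rounding guarantee follows by counting the cached files in each
prefix of the catalog, which also improves the rounding constant by a factor of
twice the cache size.
\end{abstract}

\section{Introduction}

A cache must decide what to store before it knows what will be requested. When
requests follow no statistical model, a natural goal is small \emph{regret}: over
$T$ timeslots, the cache should pay little more than the best fixed choice of
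files. Paschos et al.~\cite{paschos} reached this goal with online gradient
descent (OGD), for a cache that may hold fractions of files.

Si Salem, Neglia, and Ioannidis~\cite{sni} developed the corresponding theory for
OMD. Their cache holds $k$ out of $N$ files and receives $R$ requests at a time,
at most $h$ of them for any one file. Their main result has two parts:\footnote{We
follow the numbering of the arXiv version of~\cite{sni}.}
\begin{enumerate}
\item With a $q$-norm or neg-entropy mirror map, OMD has an explicit
$\mathcal O(\sqrt T)$ regret bound~\cite[Theorems~2 and~6]{sni}. The
\emph{diversity ratio} $R/h$ governs which bound is
smaller~\cite[Theorems~3 and~4]{sni}.
\item OMD can be rounded to whole files with a single random number, so that regret
and update cost together remain $\mathcal O(\sqrt T)$~\cite[Theorem~9]{sni}.
\end{enumerate}
We prove both parts in full, using only calculus and elementary convexity.

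We make three simplifications. First, the regret bound is usually obtained by
proving that the mirror map is strongly convex in the $q$-norm, passing to the dual
norm, and maximizing that norm over batches. The neg-entropy then needs a separate
inequality of Pinsker type. We replace all these steps by one mean inequality
between two probability vectors, one formed from the requests and the other from
the cache state. Second, we write all the bounds as values of one integral, from
which the optimality regimes can be read without differentiating. This also shows
that, under high diversity, the neg-entropy bound beats \emph{every} $q$-norm
bound; Theorem~4 of~\cite{sni} compares it only with OGD. Finally, the rounding
analysis of~\cite{sni} computes marginals by cases, bounds the effect of moving
mass between two files, and decomposes a general update into a flow of such moves.
We need none of these three lemmas. The number of files cached among the first $i$
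is an unbiased and monotone function of their fractional mass, and this fact gives
feasibility, the marginals, and the update cost together. This is the largest of
the three savings.

Section~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:system} fixes
the model. Section~\ref{sec:fractional} treats fractional caching. Update costs
enter in Sec.~\ref{sec:update}, and Sec.~\ref{sec:integral} treats integral
caching. The appendices contain the complete proofs.

\section{Related work}\label{sec:related}

The regret bounds in~\cite{sni} combine the general analysis of mirror
descent~\cite{beck}, \cite[Theorem~4.2]{bubeck} with the strong convexity of
squared $q$-norms~\cite[Lemma~17]{shalev}. The latter rests on a second-derivative
computation followed by H\"older's inequality. Kwon and Perchet~\cite{kwon} take
the same route for sparse gains on the simplex. We keep the standard telescoping
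argument and the second-derivative computation, and write both out. Using the
second derivative at an intermediate point, in place of a global norm, is the
known technique of \emph{local norms}~\cite{abernethy},
\cite[Sec.~6.5]{orabona}. Our addition is that, for request batches, it leads to
the exact constants of~\cite{sni} in one further line.

Gradient methods take steps of the order of their learning rate. Andrew et
al.~\cite{andrew} use this to control switching costs, and the corresponding
argument for OMD is standard. For integral caches, Mukhopadhyay and
Sinha~\cite{mukhopadhyay} bound the switching cost of a perturbed-leader policy,
while Carra and Neglia~\cite{carra} round a gradient policy under a capacity
constraint that holds in expectation.

The rounding scheme of~\cite{sni} is Madow's systematic sampling~\cite{madow}, with
the same random offset in every timeslot. Viewing systematic sampling as a rounding
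of cumulative sums is classical; see also Grimmett~\cite{grimmett}. It is equally
well known that rounding one real variable with a fixed random offset preserves its
expected movement. Huang, Lou, and Xiao~\cite[Lemma~4.4]{huang}, for instance, use
this with a separate offset for each coordinate. We apply it to the cumulative
sums. The quantity that results is the transport distance on a
line~\cite{vallender}.

Other rounding schemes move fewer files. Blum, Burch, and Kalai~\cite{blum} lose
only a constant factor over the fractional movement by maintaining a distribution
over caches. Correlated sampling loses a factor
$\mathcal O(\log N)$~\cite{chen} or $\mathcal O(\log k)$~\cite{naor}, and a
constant factor was recently obtained by Cesari and Colomboni~\cite{cesari},
following Anari, Haqi, and Ma~\cite{anari}. These results concern different
samplers, so they do not imply the theorem of~\cite{sni} for Madow's scheme. We
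leave the algorithms unchanged and simplify only their analysis.

\section{System description}\label{sec:system}

\noindent\textbf{Cache States.} We use the model of~\cite{sni}. The fractional and
integral states form the sets
\[
\X=\Big\{\x\in[0,1]^N:\sum_i x_i=k\Big\},\qquad \Z=\X\cap\{0,1\}^N ,
\]
where $k$ is an integer. We take $1\le k<N$, since there is nothing to decide when
$k=N$.

\medskip
\noindent\textbf{Requests.} The batch in timeslot $t$ is a vector
$\vec r_t\in\{0,\dots,h\}^N$ with $\sum_i r_{t,i}=R$. We write $\gamma=R/h$ for the
diversity ratio. The sequence of batches is arbitrary, but it is fixed before the
cache makes any random choice.

\medskip
\noindent\textbf{Service Cost and Regret.} A miss on file $i$ costs $w_i\ge0$. We
put $W=\max_i w_i$, and assume $W>0$ to avoid a trivial case. With
$g_{t,i}=w_ir_{t,i}\in[0,Wh]$, state $\x$ pays
$f_t(\x)=\sum_i g_{t,i}(1-x_i)$ in timeslot $t$. A policy chooses $\x_t$ before
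seeing $\vec r_t$, and its regret is
\[
\Regret_T=\sup_{\vec r_1,\dots,\vec r_T}\Big\{\sum_{t=1}^Tf_t(\x_t)
-\min_{\vec u\in\X}\sum_{t=1}^Tf_t(\vec u)\Big\}.
\]

\section{Fractional Caching and Mirror Descent}\label{sec:fractional}

\subsection{Online Mirror Descent (OMD)}

A mirror map is a differentiable convex function $\Phi$ on an open convex set
$\dom$ that meets $\X$ and whose closure contains $\X$. Its Bregman divergence is
$D(\x',\x)=\Phi(\x')-\Phi(\x)-\ip{\nabla\Phi(\x)}{\x'-\x}$. As in~\cite{sni},
$\Phi$ is strongly convex on $\X\cap\dom$, and the minima below are attained. All
norms on $\mathbb R^N$ are equivalent, so strong convexity means that, for some
$\rho>0$,
\begin{equation}\label{eq:strong}
D(\x',\x)\ge\tfrac\rho2\norm{\x'-\x}_1^2\qquad\text{for all }\x,\x'\in\X\cap\dom .
\end{equation}
OMD with learning rate $\eta>0$ selects
\begin{equation}\label{eq:omd}
\x_1=\argmin_{\x\in\X\cap\dom}\Phi(\x),\qquad
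\x_{t+1}=\argmin_{\x\in\X\cap\dom}\big\{D(\x,\x_t)-\eta\ip{\vec g_t}{\x}\big\}.
\end{equation}
This is Algorithm~1 of~\cite{sni}. That algorithm minimizes $D(\x,\vec y)$, where
$\nabla\Phi(\vec y)=\nabla\Phi(\x_t)+\eta\vec g_t$, and the two objectives differ
by a constant. We need two standard facts, which we derive from one inequality in
Appendix~\ref{proof:omd}.

\begin{lemma}\label{lem:omd}
Let $\vec v_t=\x_{t+1}-\x_t$.
\begin{enumerate}
\item[(a)] Every step satisfies $\norm{\vec v_t}_1\le\eta Wh/\rho$.
\item[(b)] Suppose that $D(\vec u,\x_1)\le\Delta$ for all $\vec u\in\X\cap\dom$,
and that every step, for every request sequence, satisfies
\begin{equation}\label{eq:V}
\eta\ip{\vec g_t}{\vec v_t}-D(\x_{t+1},\x_t)\le\eta^2V/2 .
\end{equation}
Then $\Regret_T\le\Delta/\eta+\eta VT/2$.
\end{enumerate}
\end{lemma}

\subsection{Regret Analysis}

For $q\in(1,2]$, the \emph{$q$-norm map} is $\Phi(\x)=\frac12\norm{\x}_q^2$ on
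$\dom=\mathbb R^N$; the case $q=2$ gives OGD. We define $p$ by $1/p+1/q=1$. The
\emph{neg-entropy map} is $\Phi(\x)=\sum_ix_i\log x_i$ on
$\dom=\mathbb R_{>0}^N$.

\begin{theorem}[{\cite[Theorems 2 and 6]{sni}}]\label{thm:regret}
With the $q$-norm map and
$\eta=\sqrt{\frac{(q-1)k^2(k^{-2/p}-N^{-2/p})}{W^2h^2\gamma^{2/p}T}}$, OMD
satisfies
\begin{equation}\label{eq:qbound}
\Regret_T\le Whk\,\gamma^{1/p}\sqrt{\frac{k^{-2/p}-N^{-2/p}}{q-1}\,T}.
\end{equation}
With the neg-entropy map and $\eta=\sqrt{\frac{2\log(N/k)}{W^2h^2T}}$, it satisfies
\begin{equation}\label{eq:nebound}
\Regret_T\le Whk\sqrt{2\log(N/k)\,T}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof:regret}.\footnote{The factor $T$
in~\eqref{eq:nebound} is missing from the display in~\cite[Theorem~6]{sni}. This is
a misprint, as its proof and Corollary~2 there show.} It treats all the maps
together through the parameter
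\[
s=2/p=2-2/q\in(0,1]\quad\text{($q$-norm)},\qquad s=0\quad\text{(neg-entropy)}.
\]
The curvature of $\Phi$ gives file $i$ a weight $\pi_i^{1-s}$, where $\vec\pi$ is a
probability vector. The batch contributes at most a constant times
$\gamma^s(r_{t,i}/R)^s$. The geometric means $(r_{t,i}/R)^s\pi_i^{1-s}$ sum to at
most one, which leaves the factor $\gamma^s$.

\subsection{Optimality Regimes}

Since $1/(q-1)=(2-s)/s$, both~\eqref{eq:qbound} and~\eqref{eq:nebound} can be
written as
\begin{equation}\label{eq:B}
\Regret_T\le Whk\sqrt{B(s)\,T},\qquad
B(s)=(2-s)\int_k^N\Big(\frac{\gamma}{a}\Big)^{s}\,\frac{\mathrm da}{a}.
\end{equation}
The function $B$ is continuous on $[0,1]$, so~\eqref{eq:qbound} tends
to~\eqref{eq:nebound} as $q\to1$. This is~\cite[Corollary~2]{sni}. The same formula
identifies the best bound at low and at high diversity.

\begin{theorem}\label{thm:regimes}
If $\gamma\le k$, the smallest bound in Theorem~\ref{thm:regret} is that of OGD. If
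$\gamma>2\sqrt{Nk}$, the neg-entropy bound is strictly smaller than the $q$-norm
bound for every $q\in(1,2]$.
\end{theorem}

The proof is in Appendix~\ref{proof:regimes}. The first claim
is~\cite[Theorem~3]{sni}, and the case $q=2$ of the second
is~\cite[Theorem~4]{sni}. Like those results, the theorem compares upper bounds,
not the regrets actually incurred.

\section{Update Cost}\label{sec:update}

Loading file $i$ costs $w_i'\ge0$, unless it was requested in the batch just
served. Evictions are free. With $W'=\max_iw_i'$ and $a^+=\max\{a,0\}$, a change
from $\z$ to $\z'$ at the end of timeslot $t$ costs
\begin{equation}\label{eq:uc}
\UC_t(\z,\z')=\sum_{i:\,r_{t,i}=0}w_i'(z_i'-z_i)^+\le W'\sum_i(z_i'-z_i)^+ .
\end{equation}
We use only the right-hand side, so our bounds also hold when every insertion is
charged. A randomized policy with states $\z_t\in\Z$ has \emph{extended regret}
\[
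\ERegret_T=\sup_{\vec r_1,\dots,\vec r_T}\Big\{
\E\sum_{t=1}^T\big[f_t(\z_t)+\UC_t(\z_t,\z_{t+1})\big]
-\min_{\z\in\Z}\sum_{t=1}^Tf_t(\z)\Big\}.
\]

\section{Integral Caching}\label{sec:integral}

The \emph{online coupled rounding} of~\cite[Algorithm~3]{sni} draws a uniform
$\xi\in[0,1]$ once. In every timeslot it obtains $\z_t$ by running
Algorithm~\ref{alg:round} on $(\x_t,\xi)$. We discard the null event $\xi=0$.

\begin{algorithm}[ht]
\caption{Rounding of $\x\in\X$ with offset $\xi$~\cite{madow,sni}}\label{alg:round}
\begin{algorithmic}[1]
\State $m_0\gets0$, \ $n_0\gets0$
\For{$i=1,\dots,N$}
\State $m_i\gets m_{i-1}+x_i$ \Comment{Fractional mass of the first $i$ files}
\State $z_i\gets1$ if $m_i\ge\xi+n_{i-1}$, and $z_i\gets0$ otherwise
\State $n_i\gets n_{i-1}+z_i$ \Comment{Number of them that are cached}
\EndFor
\State \Return $\z$
\end{algorithmic}
\end{algorithm}

Adding mass to one file can move any later file into the cache or out of it, so the
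indicators $z_i$ are awkward to track. The counts $n_i$ are much simpler:
\begin{equation}\label{eq:floor}
n_i=\lfloor m_i+1-\xi\rfloor .
\end{equation}
Thus $n_i$ has mean $m_i$ and never moves in the direction opposite to $m_i$. Its
expected movement is therefore exactly the movement of $m_i$. We
prove~\eqref{eq:floor} and the following consequence in
Appendix~\ref{proof:round}.

\begin{lemma}\label{lem:round}
Let $\z,\z'$ be the outputs of Algorithm~\ref{alg:round} on $\x,\x'\in\X$, with the
same uniform $\xi\in(0,1]$. Then $\z\in\Z$, $\E\z=\x$, and
\begin{equation}\label{eq:round}
\E\sum_i(z_i'-z_i)^+\le\sum_{i=1}^{N-1}|m_i'-m_i|\le\frac{N-1}2\norm{\x'-\x}_1 .
\end{equation}
\end{lemma}

The proof of~\cite[Lemma~3]{sni} gives the constant $kN$ in place of $(N-1)/2$.
Combining Lemmas~\ref{lem:omd} and~\ref{lem:round}, we obtain the guarantee for
integral caches.

\begin{theorem}[{\cite[Theorem 9]{sni}, with explicit constants}]\label{thm:integral}
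Combine OMD, for any mirror map and any $\eta>0$, with online coupled rounding. For
every request sequence,
\begin{equation}\label{eq:totaluc}
\E\sum_{t=1}^T\UC_t(\z_t,\z_{t+1})\le\frac{(N-1)W'Wh}{2\rho}\,\eta T .
\end{equation}
If $D(\,\cdot\,,\x_1)\le\Delta$ on $\X\cap\dom$, then also
\begin{equation}\label{eq:ereg}
\ERegret_T\le\frac\Delta\eta+\frac{Wh\,\big(Wh+(N-1)W'\big)}{2\rho}\,\eta T .
\end{equation}
For $\eta=\Theta(1/\sqrt T)$, both bounds are $\mathcal O(\sqrt T)$.
\end{theorem}

The proof is in Appendix~\ref{proof:integral}. A finite $\Delta$ is also the
hypothesis under which~\cite{sni} obtains its regret guarantee (Theorem~10 there),
and it holds for all the maps of Theorem~\ref{thm:regret}.

\section{Conclusions}

Beyond the usual one-step inequality for OMD, the regret guarantees of~\cite{sni}
need two observations. The diversity ratio comes from a mean inequality between
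the requests and the cache state, and coupled rounding is stable because it rounds
each prefix sum monotonically and without bias. We have not revisited the
projection algorithms or the negative results of~\cite{sni}.
Formula~\eqref{eq:B} may help to locate the best $q$ in the remaining range
$k<R/h\le2\sqrt{Nk}$.

\appendix

\section{Fractional Caching and Mirror Descent}

\subsection{Proof of Lemma~\ref{lem:omd}}\label{proof:omd}

For $\vec u\in\X\cap\dom$, first-order optimality in~\eqref{eq:omd} and the
definition of $D$ give
\begin{align*}
\eta\ip{\vec g_t}{\vec u-\x_{t+1}}
&\le\ip{\nabla\Phi(\x_{t+1})-\nabla\Phi(\x_t)}{\vec u-\x_{t+1}}\\
&=D(\vec u,\x_t)-D(\vec u,\x_{t+1})-D(\x_{t+1},\x_t).
\end{align*}
For (a), take $\vec u=\x_t$ and use~\eqref{eq:strong} to get
$\rho\norm{\vec v_t}_1^2\le\eta\ip{\vec g_t}{\vec v_t}\le\eta Wh\norm{\vec v_t}_1$.
For (b), add $\eta\ip{\vec g_t}{\vec v_t}$ to both sides and use~\eqref{eq:V}:
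\[
\eta\big(f_t(\x_t)-f_t(\vec u)\big)\le D(\vec u,\x_t)-D(\vec u,\x_{t+1})+\eta^2V/2 .
\]
Since $D\ge0$, the right-hand sides sum to at most $\Delta+\eta^2VT/2$. The summed
bound extends to all $\vec u\in\X$ by continuity, because the open segment from
$\x_1$ to $\vec u$ lies in $\X\cap\dom$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{proof:regret}

Let $\x,\x+\vec v\in\X\cap\dom$, and put $\vec y=\x+\tau\vec v$ and
$\varphi(\tau)=\Phi(\vec y)$. Omit the coordinates that vanish at both endpoints.
The other coordinates of $\vec y$ are positive for $0<\tau<1$, so $\varphi$ is
$C^1$ on $[0,1]$ and smooth on $(0,1)$. By Taylor's theorem,
$D(\x+\vec v,\x)=\varphi''(\tau)/2$ for some $\tau\in(0,1)$.

For the neg-entropy, $\varphi''=\sum_iv_i^2/y_i$. For the $q$-norm,
$\varphi=\frac12S^{2/q}$ with $S=\sum_iy_i^q$. The term of $\varphi''$ containing
$(S')^2$ is nonnegative because $q\le2$, so
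$\varphi''\ge\frac1qS^{2/q-1}S''=(q-1)\sum_iv_i^2\,(S/y_i^q)^{2/q-1}$. In both
cases,
\begin{equation}\label{eq:curv}
D(\x+\vec v,\x)\ge\frac c2\sum_i\frac{v_i^2}{\pi_i^{1-s}},\qquad\sum_i\pi_i=1,
\end{equation}
where $(c,\pi_i)$ is $(1/k,\,y_i/k)$ or $(q-1,\,y_i^q/S)$,
respectively.\footnote{As $\pi_i\le1$, this also verifies~\eqref{eq:strong} for
these maps, with $\rho=c/N$. The value of $\rho$ plays no role in the present
proof.}

Apply this to one OMD step, and drop the index $t$. Since $r_i/h\le1$, we have
$(r_i/h)^2\le(r_i/h)^s=\gamma^s(r_i/R)^s$, with the convention $0^0=1$. Maximizing
a quadratic in each $v_i$ therefore gives
\[
\eta\ip{\vec g}{\vec v}-D(\x+\vec v,\x)
\le\frac{\eta^2}{2c}\sum_ig_i^2\pi_i^{1-s}
\le\frac{\eta^2W^2h^2\gamma^s}{2c}\sum_i\Big(\frac{r_i}R\Big)^s\pi_i^{1-s}.
\]
By the arithmetic--geometric mean inequality, the last sum is at most
$\sum_i\big(s\,r_i/R+(1-s)\pi_i\big)\le1$. Hence~\eqref{eq:V} holds with
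$V=W^2h^2\gamma^s/c$.

By symmetry, $\x_1=(k/N,\dots,k/N)$ and all entries of $\nabla\Phi(\x_1)$ are
equal, so $D(\vec u,\x_1)=\Phi(\vec u)-\Phi(\x_1)$ on $\X\cap\dom$. Using
$u_i^q\le u_i$ and $u_i\log u_i\le0$, we may take
\[
\Delta=\tfrac12k^2(k^{-s}-N^{-s})\quad\text{($q$-norm)},\qquad
\Delta=k\log(N/k)\quad\text{(neg-entropy)}.
\]
The stated learning rates equal $\sqrt{2\Delta/(VT)}$. Lemma~\ref{lem:omd}(b) then
gives $\Regret_T\le\sqrt{2\Delta VT}$, which is~\eqref{eq:qbound}
or~\eqref{eq:nebound}. \qed

\subsection{Proof of Theorem~\ref{thm:regimes}}\label{proof:regimes}

If $\gamma\le k$, then $\gamma/a\le1$ throughout the integral in~\eqref{eq:B}. Both
factors of $B(s)$ are then positive and nonincreasing, so the minimum is at $s=1$,
that is, at $q=2$.

Now let $\gamma>2\sqrt{Nk}$. Under the probability measure proportional to
$\mathrm da/a$ on $[k,N]$, the variable $\log a$ is uniform, with mean
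$\log\sqrt{Nk}$. For $0<s\le1$, Jensen's inequality gives
\[
\frac{B(s)}{B(0)}\ge\Big(1-\frac s2\Big)\Big(\frac{\gamma}{\sqrt{Nk}}\Big)^s
>\Big(1-\frac s2\Big)2^s\ge1 .
\]
The last step holds because the convex function $2^{-s}$ lies below its chord
$1-s/2$ on $[0,1]$. \qed

\section{Integral Caching}

\subsection{Proof of Lemma~\ref{lem:round}}\label{proof:round}

We prove~\eqref{eq:floor} by induction. Both sides vanish for $i=0$. Since
$0\le x_i\le1$, passing from $i-1$ to $i$ raises the floor by $0$ or $1$. It rises
exactly when $m_i+1-\xi\ge n_{i-1}+1$, which is the test made by the algorithm.

As $1-\xi$ is uniform on $[0,1)$, formula~\eqref{eq:floor} gives $n_N=k$ and
$\E n_i=m_i$. Hence $\z\in\Z$ and $\E z_i=m_i-m_{i-1}=x_i$.

Let $\varepsilon_i=n_i'-n_i$, so that $\varepsilon_0=\varepsilon_N=0$. The floor is
monotone, so $\varepsilon_i$ is either nonnegative for all $\xi$ or nonpositive for
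all $\xi$. Thus $\E|\varepsilon_i|=|\E\varepsilon_i|=|m_i'-m_i|$, and
\[
\E\sum_i(z_i'-z_i)^+=\E\sum_i(\varepsilon_i-\varepsilon_{i-1})^+
\le\E\sum_i\big(\varepsilon_i^++(-\varepsilon_{i-1})^+\big)
=\sum_{i=1}^{N-1}|m_i'-m_i| .
\]
Finally, the entries of $\x'-\x$ sum to zero, so each of its partial sums has
absolute value at most $\frac12\norm{\x'-\x}_1$. \qed

\medskip
\noindent\emph{Remark.} The constant in~\eqref{eq:round} is the best possible for
every $k$. Take $\x$ uniform, and obtain $\x'$ by moving mass $\delta\in(0,1/N)$
from file $N$ to file $1$. For $0<i<N$, the variable $\varepsilon_i$ indicates that
$m_i-\xi$ lies in $[-\delta,0)$ modulo $1$. Consecutive $m_i$ differ by
$k/N\in[1/N,1-1/N]$, so two consecutive $\varepsilon_i$ are never both $1$. All
three terms of~\eqref{eq:round} then equal $(N-1)\delta$.

\subsection{Proof of Theorem~\ref{thm:integral}}\label{proof:integral}

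Fix the requests. The states $\x_t$ do not depend on $\xi$, so~\eqref{eq:uc},
Lemma~\ref{lem:round}, and Lemma~\ref{lem:omd}(a) give
\[
\E\,\UC_t(\z_t,\z_{t+1})\le W'\,\frac{N-1}2\,\frac{\eta Wh}\rho .
\]
Summing over $t$ proves~\eqref{eq:totaluc}. Since $f_t$ is affine,
$\E f_t(\z_t)=f_t(\x_t)$. As $\Z\subseteq\X$, the extended regret is therefore at
most $\Regret_T$ plus the right-hand side of~\eqref{eq:totaluc}.
By~\eqref{eq:strong}, the left-hand side of~\eqref{eq:V} is at most
$\eta Wh\norm{\vec v_t}_1-\frac\rho2\norm{\vec v_t}_1^2\le\eta^2W^2h^2/(2\rho)$.
Lemma~\ref{lem:omd}(b) with $V=W^2h^2/\rho$ now yields~\eqref{eq:ereg}. \qed

\end{document}
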